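# Exact Certification of Ridge Retraining Regret Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how complicated a table must be to show that a fixed ridge predictor exceeds a regret tolerance on interval-valued data. We construct instances with $m$ uncertain rows and length polynomial in $m$ on which violating completions exist, but every rational one needs $2^{\Omega(m)}$ bits. This order is tight. Deciding whether a violation exists is complete for the existential theory of the reals, and the worst completions can have the topology of any nonempty compact semialgebraic set. These results hold with unit weights, unit ridge, the midpoint fit as candidate, and at most one uncertain cell per row and two per column. The column bound is sharp for universality: with one uncertain cell per column, only finitely many retrained models are worst. The main construction is a fixed rational table whose worst retrained models form a circle on which squaring is an affine function.

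## 1. Introduction

A practitioner who is told that a model fails a regret tolerance can ask to see the table on which it fails. Li (2026) computes such tables for ridge regression with interval-valued features. The regret of a completion is the improvement obtained by retraining on it, so a proposed witness can be checked with one linear solve.

Li shows that endpoint completions can miss all regret, and also that some worst completion has at most one interior cell in each row. This suggests that witnesses are simple, as they are for singularity of interval matrices and for regret with linear costs (Horáček et al., 2016; Grüne & Wulf, 2023).

Our question concerns the cells that stay interior: does every violation have a short witness? We show that it does not. Those cells can encode an arbitrary system of polynomial inequalities, although they vary independently and every retraining problem is strongly convex.

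Arithmetic circuits and repeated squaring are standard tools for such results (Section 7). The difficulty here is that ridge regression has no constraints. A heavily weighted row enforces a relation only approximately, and its error would overwhelm the doubly exponentially small margins in the reduction. We construct a table that enforces a curved relation exactly, and we prove that every such table needs a column with two uncertain cells.

## 2. Regret, Witnesses and Worst-Case Sets

We use the setting of Li (2026). Let $\mathcal X$ be the set of tables whose entries range independently over given compact intervals. A cell is *uncertain* if its interval has positive length. For responses $y_i$, weights $w_i\ge0$, penalty $\lambda>0$ and candidate $\beta\in\mathbb R^p$, put

$$J_X(\theta)=\sum_iw_i(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2,\qquad \theta_X=\arg\min_\theta J_X(\theta),$$

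$$h_\beta(X)=J_X(\beta)-J_X(\theta_X),\qquad H^*=\max_{X\in\mathcal X}h_\beta(X).$$

With $M_X=\frac12\nabla^2J_X$ and $g_X=\frac12\nabla J_X(\beta)$, we have $h_\beta(X)=g_X^\top M_X^{-1}g_X$. A *witness* for a tolerance $\tau$ is a table $X\in\mathcal X$ with $h_\beta(X)>\tau$. Inputs are rational and written in binary, with total length $L$.

Exchanging the maxima gives $H^*=\max_\theta F(\theta)$, where

$$F(\theta)=\lambda(\|\beta\|^2-\|\theta\|^2)+\sum_iw_i\max_{x_i}\big\{(x_i^\top\beta-y_i)^2-(x_i^\top\theta-y_i)^2\big\}.\tag{1}$$

Write $\mathcal X^*=\arg\max h_\beta$ and $\Theta^*=\arg\max F=\{\theta_X:X\in\mathcal X^*\}$. For $\theta\in\Theta^*$, the tables attaining (1) are exactly the $X\in\mathcal X^*$ with $\theta_X=\theta$.

We use the row-face property from the proof of Li's Theorem 4.1: **for each $\theta$, some table attaining (1) has at most one interior cell per row.** To see this, fix $x_i^\top\theta$. The row objective is then convex on a box cut by one hyperplane, whose extreme points have at most one interior coordinate.

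Call an instance *sparse* if $w_i=\lambda=1$, $\beta\in\{0,1\}^p$, each row has at most one uncertain cell, and each column has at most two. Call it *midpoint-fitted* if $\beta=\theta_{X_c}$ for the table $X_c$ of interval midpoints.

## 3. The Complexity of Interior Completions

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP. The complements of its problems form $\forall\mathbb R$.

**Theorem 3.1 (Exact certification).** *Deciding whether $H^*>\tau$ is $\exists\mathbb R$-complete, even for sparse midpoint-fitted instances. Equivalently, deciding whether $H^*\le\tau$ is $\forall\mathbb R$-complete.*

Unless $\mathrm{NP}=\exists\mathbb R$, violations therefore have no polynomial-size, efficiently checkable certificates of any kind. For rational tables the obstruction is unconditional.

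**Theorem 3.2 (Witness length).**

*(a) If $H^*>\tau$ and $m$ rows contain uncertain cells, there is a rational witness of length $2^{O(m)}L^{O(1)}$.*

*(b) There are sparse midpoint-fitted instances with $m\to\infty$, $L=m^{O(1)}$ and $H^*>\tau$ on which every rational witness has length $2^{\Omega(m)}$.*

**Theorem 3.3 (Universality).** *Let $\mathcal K=\{a\in[-1,1]^n:f_j(a)\ge0\text{ for all }j\}$ be nonempty, where the $f_j$ are finitely many rational polynomials. There is a sparse midpoint-fitted instance for which $X\mapsto\theta_X$ is a homeomorphism $\mathcal X^*\to\Theta^*$ and a coordinate projection is a homeomorphism $\Theta^*\to\mathcal K$.*

Every compact semialgebraic set can be triangulated (Bochnak et al., 1998, Section 9.2). A finite simplicial complex is a set $\mathcal K$ as above: impose $a\ge0$, $\sum_ia_i=1$, and $\prod_{i\in I}a_i=0$ for each nonface $I$. Hence $\mathcal X^*$ can be homeomorphic to any nonempty compact semialgebraic set.

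Taking $\mathcal K$ to be a point gives an algebraic consequence, because $\theta_X$ is a rational function of $X$. For every real algebraic number, some instance has a unique worst table, and its entries generate a field containing that number.

**Theorem 3.4 (One uncertain cell per column).** *Suppose there are $k$ uncertain cells, no two in the same column. Then $|\Theta^*|\le11^k$, for every candidate, all weights and every $\lambda>0$.*

Thus Theorem 3.3 needs two cells per column. Section 4 builds the basic table, Section 5 proves Theorems 3.1 and 3.3, and Section 6 proves Theorem 3.4. Appendix A proves Theorem 3.2.

Hardness persists when the candidate is free. This is the ridge version of asking whether an approximately certain model exists (Zhen et al., 2024).

**Corollary 3.5 (Free candidate).** *Deciding whether $\min_\beta\max_Xh_\beta(X)\le\tau$ is $\forall\mathbb R$-complete, even with at most two uncertain cells per row.*

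The proof is in Appendix B.

## 4. A Table with a Circle of Worst Cases

In Sections 4 and 5, $w_i=\lambda=1$. We describe a row by its residual $x^\top\theta-y$.

**Proposition 4.1 (Circle table).** *There are a sparse instance, a rational $\tau_0$, two coordinates $\alpha,\alpha'$ of $\theta$ at which the candidate is zero, and a rational affine function $\sigma(\theta)$ with the following properties.*

*(i) $\max F=\tau_0$, the pair $(\alpha,\alpha')$ maps $\Theta^*$ bijectively onto the unit circle, and $\sigma=\alpha^2$ on $\Theta^*$. For each $\theta\in\Theta^*$, exactly one table attains $F(\theta)$.*

*(ii) For every $\theta$ there is $b\in[-1,1]$ with $F(\theta)\le\tau_0-(\alpha-b)^2-(\sigma-b^2)^2$.*

### 4.1 Three Kinds of Rows

Let $\ell,u$ be rational affine functions of $\theta$, and let $t$ be one coordinate of $\theta$. The parameter $\xi\in[-A,A]$ represents an uncertain cell in column $t$.

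An *observed row* with residual $\ell$ contributes $\ell(\beta)^2-\ell(\theta)^2$ to (1).

A *wall row* has residual $\ell+\xi t$, where $\beta_t=0$. It contributes

$$\ell(\beta)^2-(|\ell(\theta)|-A|t|)_+^2 .$$

Its maximizing $\xi$ is unique when $t\ne0$.

A *quotient row* has residual $u+\xi t$, where $\beta_t=1$ and $u(\beta)=0$. It contributes

$$\psi_A(u,t)=\max_{|\xi|\le A}\{\xi^2-(u+\xi t)^2\}\le A^2 .$$

For $t>1$ the maximizing $\xi$ is unique, and completing the square gives

$$\psi_A(u,t)\le\frac{u^2}{t^2-1},\qquad\text{with equality if }\ \frac{|u|\,t}{t^2-1}\le A.\tag{2}$$

We want to replace the coordinate $t$ in (2) by an affine function $T$ of other coordinates. A finite penalty on $(t-T)^2$ does this exactly along a curve if an affine multiplier cancels the $t$-derivative of the quotient there. The curve must therefore carry these derivatives among its affine functions, and enforcing its coordinates must not create further derivatives. We achieve this with two circle parameters, each of which enforces the powers of the other.

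### 4.2 The Curve

For a complex number $z$ with $|z|=1$, put $\tilde z=(2z-1)/(z-2)$. Then $|\tilde z|=1$ and

$$z\tilde z=2z+2\tilde z-1.\tag{3}$$

Write points of $\mathbb R^{12}=\mathbb C^6$ as $v=(Z_1,Z_2,Z_3,\tilde Z_1,\tilde Z_2,\tilde Z_3)$. Define

$$\Gamma=\{(z,z^2,z^3,\tilde z,\tilde z^2,\tilde z^3):|z|=1\},\qquad d(v)=\operatorname{dist}(v,\Gamma),\qquad\mathcal B=[-2,2]^{12}.$$

A fixed polynomial that vanishes on $\Gamma$ is $O(d)$ on $\mathcal B$, since it is Lipschitz there.

A *form* is an affine function of the twelve real coordinates with coefficients in $\mathbb Q(i)$. Let $\mathcal V$ be the $\mathbb Q(i)$-span of the functions $z^a\tilde z^b$ on $\Gamma$, for integers $|a|,|b|\le3$.

**Lemma 4.2 (Affine representation).** *Every element of $\mathcal V$ is the restriction of a unique form. This form is real if the element is real.*

*Proof.* The rational functions $z,1/z,\tilde z,1/\tilde z$ each have one simple pole, at $\infty,0,2,1/2$ respectively. Thus $z^a\tilde z^b$ has poles only at these points, of order at most three. Partial fractions express it as a rational combination of $1,z^{\pm k},\tilde z^{\pm k}$ with $1\le k\le3$.

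These thirteen functions are linearly independent, as their poles show. On $\Gamma$ they are the restrictions of $1$, the six complex coordinates and their conjugates. Uniqueness applied to the conjugate form gives the last claim. ∎

If a polynomial $f$ restricts to an element of $\mathcal V$, write $\widehat f$ for its form. The map $f\mapsto\widehat f$ is linear and fixes forms.

Consider the six triples $(\omega,\zeta,\zeta')$ given by

$$(\omega,\zeta)\in\{(\tilde Z_1,Z_k),\ (Z_1,\tilde Z_k):k=1,2,3\},\qquad\zeta'=\widehat{\omega\zeta}.$$

All three members of a triple have modulus one on $\Gamma$. Put

$$\Omega=(|Z_1|^2-1)^2+(|\tilde Z_1|^2-1)^2,\qquad R=\Omega+\sum_{\text{triples}}|\omega\zeta-\zeta'|^2 .$$

**Lemma 4.3 (Rigidity).** *There is $\kappa>0$ such that $R\ge3\kappa d^2$ on $\mathcal B$.*

*Proof.* Set $Z_0=1$ and $\zeta_k'=\widehat{\tilde Z_1Z_k}$. By (3), $\zeta_k'=2Z_k+2\zeta'_{k-1}-Z_{k-1}$. The equation $\tilde Z_1Z_k=\zeta_k'$ therefore reads

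$$(\tilde Z_1-2)Z_k=2\zeta'_{k-1}-Z_{k-1},$$

and its right side involves only $\tilde Z_1,Z_1,\dots,Z_{k-1}$. For $k=1$ it is the equation $(Z_1-2)\tilde Z_1=2Z_1-1$. The same statements hold with the two families of coordinates exchanged.

Once $|Z_1|^2=1$, five of these complex equations determine $\tilde Z_1,Z_2,Z_3,\tilde Z_2,\tilde Z_3$ in turn. Each is linear in its new variable, with nonzero coefficient $Z_1-2$ or $\tilde Z_1-2$. We thus have eleven real equations with zero set $\Gamma$, and their Jacobian has rank eleven on $\Gamma$. The implicit function theorem gives the bound near $\Gamma$. On the rest of $\mathcal B$, compactness bounds $R$ away from zero. ∎

### 4.3 A Penalty Made of Quotients

**Lemma 4.4 (Quotient penalty).** *There are forms $S_1,\dots,S_N$, real forms $T_1,\dots,T_N$ that are at least $3$ on $\mathcal B$, and a strictly concave rational quadratic $q_0$ with the following properties.*

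*(i) Both $S_j(T_j^2-1)$ and $|S_j|^2T_j$ restrict to elements of $\mathcal V$.*

*(ii) With $U_j=\widehat{S_j(T_j^2-1)}$, the function*

$$G_0=q_0+\sum_{j=1}^N\frac{|U_j|^2}{T_j^2-1}$$

*vanishes on $\Gamma$ and satisfies $G_0\le-\kappa d^2$ on $\mathcal B$.*

*Proof.* For each pair $(S,T)$ we use the identity

$$\frac{|U|^2}{T^2-1}=2\operatorname{Re}(\bar SU)-|S|^2(T^2-1)+E,\qquad E=\frac{|U-S(T^2-1)|^2}{T^2-1}.\tag{4}$$

Write $\equiv$ for equality modulo rational polynomials of degree at most two. We will choose an integer $K$, a perfect square $c\ge16$ and an integer $K'$, in this order. All $O(\cdot)$ bounds hold on $\mathcal B$, with constants independent of these choices.

**Product pairs.** For each triple and each $\rho\in\{1,i,-1,-i\}$, take

$$\ell=\operatorname{Re}(\rho\omega),\qquad S=\frac{\zeta+\rho\zeta'}{2\sqrt c},\qquad T=c-\ell .$$

On $\Gamma$ we have $2\sqrt c\,S=\zeta(1+\rho\omega)$, $\ 2\ell=\rho\omega+(\rho\omega)^{-1}$ and $|S|^2=(1+\ell)/(2c)$. These give (i). Moreover,

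$$U-S(T^2-1)=-2c\,(\widehat{S\ell}-S\ell)+(\widehat{S\ell^2}-S\ell^2)=O(\sqrt c\,d).$$

Since $T^2-1\ge c^2/2$, we get $E=O(d^2/c)$.

Put $\chi=|\zeta|^2+|\zeta'|^2$, so that $4c|S|^2=\chi+2\operatorname{Re}(\rho\zeta'\bar\zeta)$. In a sum over $\rho$, terms odd in $\rho$ cancel, and $\sum_\rho\operatorname{Re}(\rho a)\operatorname{Re}(\rho b)=2\operatorname{Re}(a\bar b)$. Hence

$$\begin{aligned}\sum_\rho|S|^2(T^2-1)&\equiv\frac{|\omega|^2\chi}{2c}-2\operatorname{Re}(\omega\zeta\overline{\zeta'})\\&\equiv|\omega\zeta-\zeta'|^2+(|\omega|^2-1)\Big(1-|\zeta|^2+\frac{\chi-2}{2c}\Big).\end{aligned}\tag{5}$$

The last factor is $O(d)$, because $1-|\zeta|^2$ and $\chi-2$ vanish on $\Gamma$.

**Norm pairs.** For each $\omega=\omega_1+i\omega_2\in\{Z_1,\tilde Z_1\}$, take eight pairs

$$S=K_\ell(\ell-2c),\qquad T=c+\ell .$$

Here $K_\ell=2K$ for $\ell\in\{\pm\omega_1,\pm\omega_2\}$, and $K_\ell=K$ for the four forms $\ell=\pm\omega_1\pm\omega_2$. Both functions in (i) are cubic in $\ell$, so (i) holds.

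The identity $(\ell-2c)(\ell+c)^2=\ell^3-3c^2\ell-2c^3$ has no quadratic term. Thus $U-S(T^2-1)=K_\ell(\widehat{\ell^3}-\ell^3)$, and $E=O(K^2d^2/c^2)$. Also $S^2(T^2-1)\equiv K_\ell^2(\ell^4-2c\ell^3)$. The cubic terms cancel between $\ell$ and $-\ell$, leaving

$$\sum_\ell S^2(T^2-1)\equiv12K^2|\omega|^4\equiv12K^2(|\omega|^2-1)^2.\tag{6}$$

**Curvature pairs.** For each of the six complex coordinates $Z$, take $S=K'Z$ and $T=3$. Then $U=8S$, $E=0$ and $|S|^2(T^2-1)\equiv0$. Property (i) holds because $|S|^2T$ is constant on $\Gamma$.

**Choice of constants.** Let $P$ be the sum of the final expressions in (5) and (6), over the six triples and the two choices of $\omega$ respectively. Then

$$q_0=\sum_j|S_j|^2(T_j^2-1)-P-2\sum_j\operatorname{Re}(\bar S_jU_j)$$

is a rational quadratic, and (4) gives $G_0=-P+\sum_jE_j$. This function vanishes on $\Gamma$. On $\mathcal B$,

$$P\ge R+(12K^2-1)\Omega-O(d)\sqrt\Omega .$$

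By Lemma 4.3 and Young's inequality, a large $K$ gives $P\ge2\kappa d^2$ for every $c$. A large $c$ then gives $\sum_jE_j\le\kappa d^2$. The curvature pairs add $-8K'^2\|v\|^2$ to $q_0$ and do not change $G_0$, so a large $K'$ makes $q_0$ strictly concave. ∎

### 4.4 Realization by a Ridge Table

*Proof of Proposition 4.1.* Let $\theta=(v,t)$ with $t=(t_0,\dots,t_{N+12})$. Put $T_0=T_{N+1}=\dots=T_{N+12}=1$ and $\delta=t-T(v)$. The coordinate $t_0$ serves as an intercept. Define

$$U_j^\circ=U_j(v)+U_j(0)(t_0-1),\qquad G(v,t)=q_0(v)+\sum_{j=1}^N\frac{|U_j^\circ|^2}{t_j^2-1}.$$

Then $U_j^\circ$ is homogeneous linear in $(v,t_0)$, and $G(v,T(v))=G_0(v)$.

**Cancelling the derivatives.** For $v\in\Gamma$ and $\delta=0$ we have $U_j^\circ=S_j(T_j^2-1)$. At these points

$$\partial_{t_0}G=2\sum_j\operatorname{Re}\big(\bar S_jU_j(0)\big),\qquad\partial_{t_j}G=-2|S_j|^2T_j\quad(1\le j\le N),$$

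and the other $t$-derivatives vanish. By Lemmas 4.2 and 4.4(i), some vector $\gamma(v)$ of real forms equals $\nabla_tG(v,T(v))$ on $\Gamma$.

The function $G$ is smooth on the compact set $\mathcal D=\{v\in\mathcal B,\ \|\delta\|\le1/2\}$, where $t_j\ge5/2$ for $1\le j\le N$. Taylor's theorem gives a constant $C$ with

$$G-\gamma^\top\delta\le-\kappa d^2+Cd\|\delta\|+C\|\delta\|^2\quad\text{on }\mathcal D.\tag{7}$$

Put $q_W=q_0-\gamma^\top\delta-W\|\delta\|^2$. Since $q_0$ is strictly concave, there is $W_0$ such that $q_W$ is a strictly concave quadratic in $\theta$ for all $W\ge W_0$. Fix an integer $A\ge\max_j\max_\Gamma|S_jT_j|$, and define

$$\Psi=q_W+\sum_{j=1}^N\big[\psi_A(\operatorname{Re}U_j^\circ,t_j)+\psi_A(\operatorname{Im}U_j^\circ,t_j)\big]-W\sum_{l=1}^{12}(|v_l|-|t_{N+l}|)_+^2 .$$

If $v\in\Gamma$ and $\delta=0$, equality holds in (2) and the last sum vanishes, so $\Psi=0$.

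**A global bound.** We claim that a large perfect square $W$ gives, for some $\kappa'>0$,

$$\Psi\le-\kappa'(d^2+\|\delta\|^2)\quad\text{everywhere}.\tag{8}$$

On $\mathcal D$ this follows from (2), (7) and Young's inequality.

For the complement, strict concavity gives $C_1,\kappa_1>0$, independent of $W$, such that

$$q_{W_0}+2NA^2\le C_1-\kappa_1(d^2+\|\delta\|^2)\quad\text{everywhere}.$$

Outside $\mathcal D$, either $\|\delta\|>1/2$, or some $l$ has $|v_l|>2$ and $|t_{N+l}|\le3/2$. In both cases $\Psi\le q_{W_0}+2NA^2-(W-W_0)/4$. Taking $W\ge W_0+4C_1$ proves (8).

**The rows.** Let the candidate be one at $t_1,\dots,t_N$ and zero elsewhere. Every $U_j^\circ$ vanishes at this candidate. Choose an integer $\nu$ such that $\nu^2\kappa'\ge1$ and $-\nu^2q_W-\|\theta\|^2$ is strictly convex. By rational completion of squares and the four-square theorem, this quadratic is a rational constant plus a sum of squares of rational affine functions.

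Take those functions as observed rows. Add the quotient rows

$$\nu(\operatorname{Re}U_j^\circ+\xi t_j),\qquad\nu(\operatorname{Im}U_j^\circ+\xi t_j),\qquad|\xi|\le A,$$

and the wall rows $\nu\sqrt W(v_l+\xi t_{N+l})$ with $|\xi|\le1$. Each row has its own $\xi$. The instance is sparse, and (1) gives $F=\tau_0+\nu^2\Psi$ with $\tau_0$ rational.

By (8), $\Theta^*=\{v\in\Gamma,\ \delta=0\}$ and $F\le\tau_0-d^2$. On $\Theta^*$ every row has a unique maximizing cell value. Put

$$\alpha=\operatorname{Re}Z_1,\qquad\alpha'=\operatorname{Im}Z_1,\qquad\sigma=(1+\operatorname{Re}Z_2)/2 .$$

The double-angle formula gives (i). For (ii), take $b=\operatorname{Re}z$, where $z$ parametrizes a point of $\Gamma$ nearest to $v$. ∎

The circle table is a single finite rational object, so a reduction can contain it as a constant.

## 5. Encoding Polynomial Inequalities

### 5.1 Linear Inequalities and Midpoint Fitting

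To *attach a slab* $|\ell|\le A$, add a column $t$ with $\beta_t=0$, an observed row $t-2$, and a wall row $\ell+\xi t$ with $|\xi|\le A$. Including the ridge term, this adds

$$2+\ell(\beta)^2-\big[\,2(t-1)^2+(|\ell|-A|t|)_+^2\,\big]\tag{9}$$

to $F$. The bracket vanishes exactly when $t=1$ and $|\ell|\le A$, and the new cell is then uniquely determined. If $A=1$ and the bracket is at most $D^2$, then $|\ell|\le1+2D$.

**Lemma 5.1 (Midpoint fitting).** *One slab, computable in polynomial time, makes any sparse instance midpoint-fitted. It increases $H^*$ by $3$, replaces $\Theta^*$ by $\Theta^*\times\{1\}$, and extends each worst table uniquely.*

*Proof.* Let $g=g_{X_c}$ and take

$$\ell=1-g^\top(\theta-\beta)+2t,\qquad A=3+\|g\|_1(1+\|y\|_1).$$

At the midpoint table, the half-gradient at the candidate becomes $(g,0)+(0,-2)+(-g,2)=0$. Every retrained model of the old instance satisfies $\|\theta_X\|^2\le J_X(0)=\|y\|^2$. Hence $|\ell|\le A$ on $\Theta^*\times\{1\}$, and (9) gives the remaining claims. ∎

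### 5.2 Circuits

A *circuit* of size $s$ has inputs $a_1,\dots,a_n\in[-1,1]$ and gates

$$a_l=\frac{a_i\pm a_j}2\quad\text{or}\quad a_l=a_i^2-a_j^2,\qquad n<l\le s,\quad i,j<l .$$

All values lie in $[-1,1]$. Three gates compute a product, since $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. An *output* is a rational combination $f=c_0+\sum_lc_la_l$ with $\sum_{l\ge0}|c_l|\le1$. Every rational polynomial is a positive multiple of an output of some circuit.

The *circuit table* has $s$ copies of the circle table on disjoint rows and columns. Each gate adds one observed row, with residual

$$\alpha_l-(\alpha_i\pm\alpha_j)/2\quad\text{or}\quad\alpha_l-(\sigma_i-\sigma_j).$$

An output $f$ is represented by the affine function $\tilde f=c_0+\sum_lc_l\alpha_l$.

*Proof of Theorem 3.3.* Rescale the $f_j$ to be outputs of one circuit. Attach to its table the slabs $|\tilde f_j-1|\le1$ for all $j$ and $|\alpha_l'-1|\le1$ for all $l$.

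Then $F$ is a constant minus a sum of nonnegative terms. All these terms vanish exactly when every copy is at a maximizer with $\alpha_l'\ge0$, the $\alpha_l$ obey the gates, all outputs are nonnegative, and all slab coordinates equal one. A point of the upper half circle is determined by its first coordinate. Each $a\in\mathcal K$ therefore extends to exactly one such $\theta$, and every such $\theta$ arises in this way.

Since $\mathcal K$ is nonempty, these points form $\Theta^*$. Each has a unique maximizing table. Both maps in the theorem are thus continuous bijections between compact sets, and so are homeomorphisms. Lemma 5.1 completes the proof. ∎

### 5.3 Strict Violations

**Proposition 5.2 (Margin encoding).** *For a circuit of size $s$ with outputs $f_1,\dots,f_{n'}$, put*

$$\mu=\max_{a\in[-1,1]^n}\min_jf_j(a),\qquad\eta=\frac1{9^s+2}.$$

*In polynomial time one can construct a rational $\tau$ and a sparse midpoint-fitted instance with $O(s+n')$ rows and columns such that*

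$$H^*-\tau\le\eta^2\mu_+^2,\qquad\text{and}\qquad H^*-\tau\ge\eta^2\mu^2/8\ \text{ if }\mu\ge0 .$$

*Proof.* Add one more circle table to the circuit table, and call its $\alpha$-coordinate $e$. Attach the slabs $|\tilde f_j\pm e-1|\le1$ for every $j$ and both signs. Add a column $t$ with $\beta_t=1$, an observed row $t-6$, and a quotient row $\eta e+\xi t$ with $|\xi|\le1$. Collecting constants in $\tau$ gives

$$F=\tau-D^2+\big[\psi_1(\eta e,t)-2(t-3)^2\big].\tag{10}$$

Here $D\ge0$, and $D^2$ is the sum of each copy's shortfall from $\tau_0$, the squared gate residuals, and the brackets in (9).

Suppose $\mu\ge0$. Run the circuit on a maximizing input, and set $e=\mu$ and $t=3$. Since $0\le f_j\pm\mu\le2$, the remaining coordinates can be chosen with $D=0$. Equality holds in (2), so $F=\tau+\eta^2\mu^2/8$.

For the upper bound, fix any $\theta$. Proposition 4.1(ii) gives $b_l\in[-1,1]$ with $|\alpha_l-b_l|\le D$ and $|\sigma_l-b_l^2|\le D$. Let $a_1,\dots,a_s$ be the exact circuit values on the inputs $b_1,\dots,b_n$, and put $\varepsilon_l=\max_{i\le l}|a_i-b_i|$.

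The $b_l$ satisfy every gate up to an error of $4D$. Hence $\varepsilon_l\le4D+4\varepsilon_{l-1}$, which gives $\varepsilon_s\le8^sD$ and $|\tilde f_j-f_j(a)|\le9^sD$. The slabs give $|e|\le\tilde f_j+2D$ for every $j$, so

$$|e|\le\mu_++D/\eta .$$

The bracket in (10) is at most $\eta^2e^2/3$ when $t\ge2$, by (2). It is negative when $t<2$, since $\psi_1\le1$. Therefore

$$F-\tau\le-D^2+(\eta\mu_++D)^2/3\le\eta^2\mu_+^2 .$$

Finally, apply Lemma 5.1 and add $3$ to $\tau$. ∎

*Proof of Theorem 3.1.* We have $H^*>\tau$ exactly when some $X\in\mathcal X$ and $\theta$ satisfy the quartic inequality $J_X(\beta)-J_X(\theta)>\tau$. This proves membership in $\exists\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether given integer polynomials, written as sums of monomials with exponents in unary, are simultaneously positive at some real point (Schaefer & Štefankovič, 2017; Matoušek, 2014, Proposition 3.5). Homogenize the polynomials with a new variable, and require that variable to be positive. The solution set becomes a cone, so it is nonempty exactly when it meets the cube $[-1,1]^n$.

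Compute the monomials by a circuit and rescale the polynomials to outputs. The system is solvable exactly when $\mu>0$. By Proposition 5.2, this holds exactly when $H^*>\tau$. ∎

## 6. Finiteness with One Uncertain Cell per Column

We show that the critical equations have a bounded set of complex solutions, which forces that set to be finite.

*Proof of Theorem 3.4.* Fix $\theta\in\Theta^*$. Among the tables attaining $F(\theta)$ with at most one interior cell per row, choose one with the fewest interior cells. Its *pattern* records whether each uncertain cell is at its lower endpoint, at its upper endpoint, or interior.

Let $I$ be the set of rows with an interior cell. For $i\in I$, let $j(i)$ be the column of that cell, and put $t_i=\theta_{j(i)}$ and $r_i=\beta_{j(i)}$. The columns $j(i)$ are distinct. As a function of the cell value $\xi$, row $i$ contributes

$$w_i\big[(a_i+\xi r_i)^2-(b_i(\theta)+\xi t_i)^2\big],$$

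where the pattern determines the affine function $b_i$ and the number $a_i=b_i(\beta)$.

This quadratic in $\xi$ is strictly concave, since otherwise an endpoint would do as well. Thus $w_i>0$ and $t_i^2>r_i^2$. Its maximum is $u_i^2/(t_i^2-r_i^2)$, where $u_i=\sqrt{w_i}\,(a_it_i-r_ib_i)$. The maximizing cell stays interior under small changes of $\theta$. Hence $\theta$ is a local maximizer of

$$-\theta^\top\Lambda\theta+2c^\top\theta+\sum_{i\in I}\frac{u_i(\theta)^2}{t_i^2-r_i^2},$$

where $\Lambda$ and $c$ depend only on the pattern, and $\Lambda$ is symmetric with eigenvalues at least $\lambda$. Terms with $r_i=0$ are constant, so we remove them from $I$.

Write $u=B\theta+u^0$ and $s_i=u_i/(t_i^2-r_i^2)$. The critical equations are

$$s_i(t_i^2-r_i^2)=(B\theta+u^0)_i\quad(i\in I),\tag{11}$$

$$\Lambda\theta-c-B^\top s+\sum_{i\in I}s_i^2t_i\,e_{j(i)}=0.\tag{12}$$

Consider any complex solution with $\varrho=\|(\theta,s)\|\ge1$. Equation (11) gives $|s_i||t_i|^2=O(\varrho)$. Because the $j(i)$ are distinct, (12) gives $|s_i|^2|t_i|=O(\varrho)$. Multiplying these bounds yields $|s_it_i|=O(\varrho^{2/3})$.

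Multiply (11) by $\bar s_i$ and sum over $i$. Subtract the result from $\bar\theta^\top$ times (12), and take real parts. The two terms containing the real matrix $B$ cancel, leaving

$$\bar\theta^\top\Lambda\theta+\sum_ir_i^2|s_i|^2\le O(\varrho)+2\sum_i|s_it_i|^2=O(\varrho^{4/3}).$$

The left side is at least a positive constant times $\varrho^2$. The complex solution set is therefore bounded, and a bounded complex affine algebraic set is finite.

At most $2|I|$ of the equations are cubic, and the others are linear. Bézout's inequality gives at most $9^{|I|}$ solutions. Summing over patterns gives

$$|\Theta^*|\le\sum_j\binom kj2^{k-j}9^j=11^k .\qquad∎$$

With two cells in a column, (12) contains $(s_1^2+s_2^2)t$ in place of $s_i^2t_i$. The factor $s_1^2+s_2^2$ can stay constant while complex $s_1,s_2$ grow. The curvature pairs of Lemma 4.4 use exactly this freedom.

## 7. Related Work and Scope

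The table compares the closest results.

| Work | Problem | Result |
|---|---|---|
| Poljak & Rohn (1993); Horáček et al. (2016) | Singularity of an interval matrix | NP-complete |
| Grüne & Wulf (2023) | Interval min–max regret with linear costs | Endpoint worst cases; $\Sigma_2^p$-complete for many combinatorial problems |
| Engelen et al. (2026) | Regret certification for policy portfolios in robust Markov decision processes | $\forall\mathbb R$-hard |
| Abrahamsen et al. (2021); Bertschinger et al. (2023) | Training neural networks | $\exists\mathbb R$-complete |
| Li (2026) | Ridge regret over interval completions | One interior cell per row; enclosures of any positive width |
| This paper | Ridge regret over interval completions | $\forall\mathbb R$-complete certification; exponential witnesses; universality with a sharp column bound |

The envelope (1) and the row-face property are from Li (2026). Universality theorems go back to Mnëv (1988), and exponentially long coordinates obtained by repeated squaring appear in Goodman et al. (1990). Miltzow and Schmiermann (2021) derive hardness from addition together with a curved constraint. In their problems the constraint is given, whereas here it must be built from finite squared losses. The term $\gamma^\top\delta$ in Section 4.4 follows the idea of Fletcher's (1970) smooth exact penalty. Our curve is designed so that this multiplier can be affine.

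The lower bounds concern exact comparison with a tolerance. If $H^*\ge\tau+\varepsilon$, rounding a worst table gives a witness of length polynomial in $L$ and $\log(1/\varepsilon)$. Our results are therefore consistent with Li's finite-precision certificates. They show that such certificates can need exponentially many digits to reach a decision. We do not determine whether $\exists\mathbb R$-hardness persists with one uncertain cell per column.

## Impact Statement

This work is theoretical, and its instances are adversarial. It supports reporting an explicit precision, and allowing an unresolved outcome, in tools that certify models on incomplete data.

## A. Witness Length

*Proof of Theorem 3.2(a).* By the row-face property, some worst table lies in a product of edges of the row boxes. On this product the uncertain rows are $x_i=c_i+\xi_ie_{j(i)}$, with rational $c_i$ and one interval variable $\xi_i$ each.

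Let $M_0\succ0$ and $r_0$ collect the ridge and observed-row terms of the normal equations. For every table in the product,

$$\theta_X\in M_0^{-1}\big(r_0+\operatorname{span}\{c_i,e_{j(i)}\}_i\big).$$

Parametrize this affine space by $2m$ real variables. Require $J_X(\beta)-J_X(\theta)>\tau$, and require each $\xi_i$ to lie in the interior of its interval. These are strict inequalities of degree at most four in $3m$ variables. After clearing denominators, their coefficients have $L^{O(1)}$ bits. By continuity they have a solution.

A solvable system of strict inequalities of degree at most $\Delta$ in $n$ variables, with $b$-bit integer coefficients, has a rational solution whose coordinates have $b\Delta^{O(n)}$ bits (Basu et al., 2003, Theorem 13.15). The table given by such a solution is the required witness. ∎

*Proof of Theorem 3.2(b).* Take a circuit with one input $a$ and $r$ successive squarings, and with outputs

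$$f_1=a^{2^r},\qquad f_2=(1/4-a^2)/2 .$$

Both are positive at $a=1/4$, and $f_2>0$ forces $|a|<1/2$. Thus $0<\mu\le2^{-2^r}$. Proposition 5.2 gives an instance with $m,p=\Theta(r)$, $L=r^{O(1)}$ and

$$0<H^*-\tau\le2^{-2^r}.$$

Let $X$ be a rational witness, and let $Q$ be the least common denominator of $X$, $y$ and $\tau$. Both $Q^2M_X$ and $Q^2g_X$ are integral. By Cramer's rule, $h_\beta(X)-\tau$ is a positive integer multiple of $1/(Q^{2p+2}\det M_X)$. Since $\det M_X\le2^{r^{O(1)}}$ on $\mathcal X$,

$$(2p+2)\log_2Q\ge2^r-r^{O(1)} .$$

The denominators of $y$ and $\tau$ contribute only $r^{O(1)}$ bits to $Q$. Hence $X$ has length $\Omega(2^r/r)=2^{\Omega(m)}$. ∎

## B. Optimizing the Candidate

*Proof of Corollary 3.5.* The function $\mathcal R(\beta)=\max_Xh_\beta(X)$ is convex and coercive. By Danskin's theorem, $\beta$ minimizes it exactly when zero is a convex combination of the vectors $g_X$ over the worst tables for $\beta$.

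**Membership.** We have $\min\mathcal R>\tau$ exactly when there are $\beta$, tables $X_0,\dots,X_p\in\mathcal X$, models $\theta_0,\dots,\theta_p$ and a probability vector $\pi$ with

$$\sum_l\pi_l\nabla J_{X_l}(\beta)=0,\qquad\sum_l\pi_l\big[J_{X_l}(\beta)-J_{X_l}(\theta_l)\big]>\tau .$$

Necessity follows from the optimality condition and Carathéodory's theorem. For sufficiency, the second sum is a convex minorant of $\mathcal R$ as a function of the candidate, and the first equation says that $\beta$ minimizes it. The complementary problem is therefore in $\exists\mathbb R$.

**Hardness.** We extend a sparse instance with $p$ columns so that its candidate becomes optimal. Add columns $s,t$ with candidate values $(1,0)$, an observed row $s-1$, and a row $t+\zeta s$ with $|\zeta|\le1$. For fixed $\zeta$, this block has regret $\zeta^2+2/(4+\zeta^2)$. Its maximum is $7/5$, attained at $\zeta=\pm1$ with $(s,t)=(2/5,\mp1/5)$.

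Choose an integer $\nu\ge p+3$ of polynomial length that bounds $\|g_X\|_\infty$ on the original $\mathcal X$. For each of the $p+1$ coordinates $\theta_j$ other than $t$, add the row

$$\nu(\theta_j-\beta_j)+\zeta_js+\xi_jt,\qquad|\zeta_j|\le1,\quad|\xi_j|\le5\nu(1+\|y\|_1)+5,$$

where $y$ is the original response vector. The candidate's residual is $\zeta_j$, so this row contributes at most one to (1).

Fix an original worst table $X$, and choose any signs $\zeta,\zeta_j\in\{\pm1\}$. At the model $(\theta_X,2/5,-\zeta/5)$, a legal $\xi_j$ makes the new row's residual zero. Every such choice is therefore a worst table of the extended instance, with regret $H^*+p+12/5$.

Outside coordinate $t$, the candidate's half-gradient for this table is $g^0+\nu(\zeta_j)_j$, where $g^0=(g_X,p+3)$. Its $t$-coordinate is $\zeta+\sum_j\zeta_j\xi_j$. Reversing $\zeta$ reverses every $\xi_j$, and so reverses this coordinate.

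Draw the signs independently, with $\mathbb E\zeta=0$ and $\mathbb E\zeta_j=-g_j^0/\nu$. The expected gradient is zero, so the extended candidate is optimal and $\min\mathcal R=H^*+p+12/5$. Theorem 3.1 now gives hardness. ∎
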